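# Positive-Pair Regularization Replaces Conditional Independence in CLIP

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Deng, Li and Gu (2024) proved that CLIP transfers zero-shot when image and caption are independent given the class. To enlarge the margin, they also proposed a regularizer on positive pairs. We show that this regularizer can take the place of the independence assumption, and we determine how much of it is needed. Above an explicit weight, the regularized loss dominates the *supervised* contrastive loss, for all encoders and all batch sizes. This gives a zero-shot guarantee with no residual term for the dependence. The threshold is sharp in the worst case. Consider balanced, perfectly separable classes with within-class maximal correlation $\sigma$, at temperature $\tau$. With weight at least $2\sigma/(\tau(1-\sigma))$, every global minimizer has zero error. With any smaller fraction of that weight, at low temperature and large batch size, every global minimizer can have error $1/2$. Moderate batches tolerate a smaller weight, and we give a condition for this that is tight up to a logarithmic factor.

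## 1 Introduction

CLIP (Radford et al., 2021) classifies an image by comparing it with one text prompt per class. Chen et al. (2024) justified this rule in a model where an image and its caption are independent given a discrete shared feature, and that same feature is the label to be predicted.

A downstream label is usually coarser than what the two modalities share. A photograph and its caption agree on "dog", but they also agree on the breed and the background. One can refine the shared feature until independence holds. The guarantee then concerns the refined labels and needs a prompt for each of them.

The same paper adds a penalty $\lambda\,\mathbb E\|g(x)-h(y)\|^2/2$ on the embeddings of positive pairs. Its proved benefit is a larger margin after polynomially many gradient steps, in a linear model with a frozen text encoder. We ask whether it has a second role: *Can this regularizer replace conditional independence, and at what weight?*

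The answer depends on the maximal correlation between image and caption inside a class. Our contributions are as follows.

- We find the smallest weight $\lambda^*$ at which the regularized loss dominates the supervised contrastive loss (Theorem 4.1). For balanced separable classes, we also find the exact weight at which minimizers map each class to a point (Theorem 4.3).
- For $\lambda\ge\lambda^*$, we bound the zero-shot error linearly by the excess regularized loss. The bound holds for any architecture and allows arbitrarily corrupted pairs (Theorem 5.1).
- For $\lambda\le(1-\varepsilon)\lambda^*$, we construct separable data on which every large-batch minimizer ranks the correct prompt last half of the time (Theorem 5.3).
- For unconstrained encoders on $K$ balanced classes with batch size $B$, a weight $\lambda\gg\lambda^*\log(2+B/K)/\log(1/\delta)$ already suffices. Here $\delta$ collects the noise rate, temperature and optimization error. This condition is tight up to a factor $\log(\lambda^*/\lambda)$ (Theorems 6.1 and 6.2).

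**Notation.** We write $[K]=\{1,\dots,K\}$, and $C$ denotes an absolute constant. For a signed measure $\nu$, we write $\nu(f)=\int f\,d\nu$. For a probability vector $q$, we write $q(O)=\sum_{t\in O}q_t$.

## 2 Related Work

**Contrastive learning without conditional independence.** Saunshi et al. (2019) assume conditional independence. The closest attempt to remove it is by Wang et al. (2022). They compare InfoNCE with a supervised loss, up to a within-class variance term and an $O(B^{-1/2})$ term. They eliminate the variance by assuming that the minimizer aligns positive pairs perfectly. Our comparison has neither term, and we derive alignment from the objective.

HaoChen et al. (2021) use the spectrum of the positive-pair graph to analyze linear probing under a different loss. Controlling variance by alignment through a spectral gap is a standard idea in this literature, and we use it too. Saunshi et al. (2022) give failure examples based on disjoint augmentations, and Parulekar et al. (2023) exclude such failures by restricting the function class. Luthra et al. (2025) compare a self-supervised loss with a variant that drops same-class negatives. The supervised loss we dominate treats those pairs as positives.

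**Theory of zero-shot transfer.** Oko et al. (2025) and Mehta and Harchaoui (2025) allow coarse labels. Their predictors estimate a density ratio or a conditional mean and aggregate it over many prompts. We keep the one-prompt rule of Chen et al. and do not require the score to approximate a density ratio.

**Reweighted attraction.** The penalty is the alignment loss of Wang and Isola (2020). Extra attraction is known to promote clustering in t-SNE (Linderman and Steinerberger, 2019) and collapse in linear contrastive models (Ziyin et al., 2023). Grassucci et al. (2026) report that closing the modality gap improves clustering. With labels, simplex minimizers are due to Graf et al. (2021). To our knowledge, no threshold on the weight for zero-shot transfer was known.

## 3 Problem Setting and Preliminaries

### 3.1 Data Distribution

Images and texts range over finite sets $\mathcal X$ and $\mathcal Y$, whose elements all have positive probability. Our error bounds do not depend on the sizes of these sets. A pair $(x,y)$ has law $P$ and a hidden label $z\in\{0,1,\dots,K\}$, where $K\ge2$. Its law given $z=k$ is $P_k$.

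Class $k\in[K]$ has probability $p_k>0$, with extremes $p_{\min}$ and $p_{\max}$. The label $0$ has probability $\eta\ge0$ and marks corrupted pairs, about which we assume nothing.

**Definition 3.1.** For $k\in[K]$, let $\sigma_k$ be the maximal correlation of $P_k$ (Rényi, 1959). This is the least $\sigma\ge0$ such that, under $P_k$,
$$\operatorname{Cov}(\phi(x),\psi(y))\le\sigma\sqrt{\operatorname{Var}\phi(x)\operatorname{Var}\psi(y)}\qquad\text{for all }\phi,\psi .$$
The classes are *separable* if some map $\ell:\mathcal X\sqcup\mathcal Y\to[K]$ satisfies $\ell(x)=\ell(y)=k$ almost surely under $P_k$, for each $k\in[K]$.

Conditional independence means $\sigma_k=0$. We assume only $\sigma_k<1$, which says that the image–caption graph of each class is connected.

### 3.2 Learning via Regularized Contrastive Loss

A *score* is a function $f(x,y)=\langle g(x),h(y)\rangle$, where $g$ and $h$ take values in the unit sphere of $\mathbb R^d$. Draw $B\ge2$ independent triples $(x_t,y_t,z_t)$, and define probability vectors on $[B]$ by
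$$q_t\propto e^{f(x_1,y_t)/\tau},\qquad q_t'\propto e^{f(x_t,y_1)/\tau}.$$
For $\lambda\ge0$, the population objective of Chen et al. is, up to an additive constant,
$$J_\lambda=L+\lambda R,\qquad L(f)=\mathbb E[-\log q_1-\log q_1'],\qquad R(f)=\tfrac12\mathbb E\|g(x)-h(y)\|^2=1-P(f).$$
A *minimizer* is a global minimizer over all encoders in the stated dimension.

Let $I=\{t:z_t=z_1\}$ and $N=|I|$. The supervised contrastive loss (Khosla et al., 2020; Yang et al., 2022) and its entropy floor are
$$L^{\rm sup}(f)=\mathbb E\Big[\frac{\mathbb 1(z_1\ne0)}{N}\sum_{t\in I}(-\log q_t-\log q'_t)\Big],\qquad H=2\,\mathbb E[\mathbb 1(z_1\neq0)\log N].$$

At test time we draw $(x,z)$ and independent prompts $\tilde y_j$ from the text marginals of $P_j$, $j\in[K]$. The zero-shot error at margin $\gamma\ge0$ is
$$\operatorname{Err}_\gamma(f)=\mathbb P\Big(z\ne0,\ \max_{j\ne z}f(x,\tilde y_j)\ge f(x,\tilde y_z)-\gamma\Big),$$
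and $\operatorname{Err}=\operatorname{Err}_0$.

## 4 Regularization as Supervision

Define
$$w_k=\mathbb E[1/N\mid z_1=k]=\frac{1-(1-p_k)^B}{Bp_k},\qquad \lambda^*=\frac2\tau\max_{k\in[K]}\frac{(1-w_k)\sigma_k}{1-\sigma_k}.$$

**Theorem 4.1.** Every score satisfies $L^{\rm sup}(f)\le L(f)+\lambda^*R(f)$. If $\eta=0$, the classes are separable and $d\ge2$, then no smaller nonnegative weight has this property.

The objective $J_\lambda$ uses no labels. It therefore dominates the supervised loss of every labeling with $\lambda^*\le\lambda$ at once.

**Remark 4.2 (Batch size).** We have $1-w_k\le\min\{1,(B-1)p_k/2\}$. Small batches contain few same-class negatives, so they need proportionally less regularization.

For balanced separable classes we can locate the transition in the minimizers exactly.

**Theorem 4.3.** Suppose the classes are separable, $\eta=0$, $p_k=1/K$ and $d\ge K$. Put $\sigma=\max_k\sigma_k$, $a=e^{-K/((K-1)\tau)}$ and
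$$w^\circ=\mathbb E\frac1{N+(B-N)a},\qquad \kappa=\mathbb E\frac{(B-N)a}{N+(B-N)a},\qquad \lambda^\circ=\frac2\tau\cdot\frac{(1-w^\circ)\sigma-\kappa K/(K-1)}{1-\sigma}.$$

1. If $\lambda\ge\lambda^\circ$, every minimizer equals, up to an additive constant, the simplex score $f^\triangle$. This score is $1$ within classes and $-1/(K-1)$ across classes, so it has zero error and margin $K/(K-1)$.
2. If $\lambda<\lambda^\circ$, no minimizer has both encoders constant on every class.
3. We have $\lambda^*-4Be^{-1/\tau}/(\tau(1-\sigma))\le\lambda^\circ\le\lambda^*$.

Under conditional independence $\lambda^\circ<0$, so the regularizer does not move these minimizers. Its effect on them appears only once that assumption is dropped.

## 5 Zero-shot Transfer

Let
$$\Gamma=\frac{2(1+Bp_{\max})}{(B-1)p_{\min}},\qquad \Delta=\epsilon+2Be^{-1/\tau}+(10+\lambda\tau)\,\eta\log\frac B\eta ,$$
where $\epsilon$ is an optimization error and the last term is $0$ when $\eta=0$. For balanced classes with $\eta\le 1/2$, we have $\Gamma=O(1+K/B)$.

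For separable classes, define the reference score
$$f^*(x,y)=1-\min\{1,\tau\log(B/\eta)\}\cdot\mathbb 1(\ell(x)\ne\ell(y)).$$
It is realizable in dimension $K$.

**Theorem 5.1.** Let $\lambda\ge\lambda^*$. For every score $f$ and every $\gamma\ge0$,
$$\operatorname{Err}_\gamma(f)\le10\,\Gamma e^{\gamma/\tau}\big(J_\lambda(f)-H\big).$$
If the classes are separable and $J_\lambda(\hat f)\le J_\lambda(f^*)+\epsilon$, then $\operatorname{Err}_\gamma(\hat f)\le10\,\Gamma e^{\gamma/\tau}\Delta$.

The within-class dependence enters only through the required weight. In particular, the mutual information between image and caption given the class may be arbitrarily large.

### 5.1 A Smaller Weight Fails

The next model has perfectly separable classes. Within a class, the remaining features of the two modalities are correlated, possibly very weakly.

**Definition 5.2 (Correlated details).** Let $z$ be uniform on $[K]$ and let $\xi$ be independent and uniform on $\{\pm1\}^m$. Let $\zeta_i=\xi_is_i$, where the $s_i$ are further independent signs of mean $\sigma$. Set $x=(z,\xi)$ and $y=(z,\zeta)$.

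The Fourier expansion on the cube gives $\sigma_k=\sigma$. The score $\mathbb 1(\ell(x)=\ell(y))$ has margin $1$ and no within-class variance, so the classes are $(0,0,1)$-complete in the sense of Chen et al.

**Theorem 5.3.** Let $\sigma,\varepsilon\in(0,1)$, $b=\varepsilon\sigma(1-\sigma)/64$ and $\tau\le b/(6\log(8K/b))$. In Definition 5.2, let $m$ be the least odd integer with $m\ge1/(b\tau)$, and let $d\ge Km$. Suppose that either $\lambda=0$, or
$$\lambda\le(1-\varepsilon)\frac{2\sigma}{\tau(1-\sigma)}\qquad\text{and}\qquad B\ge e^{2\sigma/\tau}.$$
Then every minimizer equals, up to an additive constant,
$$f^\circ\big((z,\xi),(z',\zeta)\big)=\mathbb 1(z=z')\,\langle\xi,\zeta\rangle/m .$$
In particular, it ranks the correct prompt strictly last with probability $1/2$.

Under $f^\circ$, same-class negatives have fluctuating scores, which makes them harder than negatives from other classes. The encoders therefore spend their whole norm on the details. By the symmetry $\zeta\mapsto-\zeta$, averaging the scores of several prompts per class still gives error at least $1/2$.

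Theorems 4.3 and 5.3 together give a sharp threshold.

**Corollary 5.4.** Fix $K$, $\sigma\in(0,1)$ and the product $\lambda\tau$. Take the worst zero-shot error of a minimizer with $d\ge|\mathcal X|+|\mathcal Y|$, over all batch sizes and all balanced separable distributions with $\eta=0$ and $\max_k\sigma_k\le\sigma$.

- If $\lambda\tau\ge2\sigma/(1-\sigma)$, this error is $0$ for every $\tau$.
- If $\lambda\tau<2\sigma/(1-\sigma)$, it is at least $1/2$ for all sufficiently small $\tau$.

## 6 Weaker Regularization at Moderate Batch Size

Failure close to the threshold used a large batch. The next theorem shows that this is necessary.

**Theorem 6.1.** Suppose the classes are separable and $0<\lambda\le\lambda^*$. Let $J_\lambda(\hat f)$ be within $\epsilon$ of the infimum over scores of all dimensions. If $\delta:=\Gamma(\Delta+\tau\log B)\le e^{-4}$, then
$$\operatorname{Err}(\hat f)\le C\,\frac{p_{\max}}{p_{\min}}\cdot\frac{\lambda^*}{\lambda}\cdot\frac{\log(2+Bp_{\max})}{\log(1/\delta)}.$$

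Thus, with the batch size and class proportions fixed and $\max_k\sigma_k$ bounded away from $1$, any fixed positive value of $\lambda\tau$ gives vanishing error as $\tau,\eta,\epsilon\to0$. By Theorem 5.3 this is false for $\lambda=0$.

**Theorem 6.2.** Let $n$ be even and larger than an absolute constant, and let $m\ge1$. For $K=2$ and $B=2n^m$, there are $\tau$, $\lambda$ and a separable distribution with $p_1=p_2$ such that, with $\epsilon=0$,
$$\lambda^*/\lambda\le22n^2,\qquad\log(1/\delta)\ge mn^2/40,$$
and every minimizer in dimension $d\ge4m+1$ has $\operatorname{Err}\ge(1-\eta)/2$.

In these examples $\lambda<\lambda^*$ by Theorem 5.1, and the bound of Theorem 6.1 is $O(\log n)$. So the condition for small error is tight up to a factor logarithmic in the allowed ratio $\lambda^*/\lambda$, over a two-parameter range of weights and batch sizes.

## 7 Conclusion

The positive-pair regularizer offsets the repulsion between same-class negatives without identifying them. The weight it needs is set by the within-class maximal correlation and by how often a class repeats in a batch.

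**Limitations and future work.** Our results concern the population loss and prompts drawn from the caption distribution. We do not analyze training dynamics or run experiments, and $\lambda^*$ can be far above the weights used in practice. The lower bounds do not cover rules that average exponentiated scores over many prompts. For $\eta=0$ and fixed $B$, we have not determined the smallest sufficient weight as $\tau\to0$.

## References

- Z. Chen, Y. Deng, Y. Li, Q. Gu. Understanding transferable representation learning and zero-shot transfer in CLIP. ICLR 2024.
- F. Graf, C. Hofer, M. Niethammer, R. Kwitt. Dissecting supervised contrastive learning. ICML 2021.
- E. Grassucci et al. Closing the modality gap aligns group-wise semantics. arXiv:2601.18525, 2026.
- J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS 2021.
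- P. Khosla et al. Supervised contrastive learning. NeurIPS 2020.
- G. Linderman, S. Steinerberger. Clustering with t-SNE, provably. SIAM J. Math. Data Sci., 2019.
- A. Luthra, T. Yang, T. Galanti. Self-supervised contrastive learning is approximately supervised contrastive learning. arXiv:2506.04411, 2025.
- R. Mehta, Z. Harchaoui. A generalization theory for zero-shot prediction. arXiv:2507.09128, 2025.
- K. Oko, L. Lin, Y. Cai, S. Mei. A statistical theory of contrastive pre-training and multimodal generative AI. Preprint, 2025.
- A. Parulekar et al. InfoNCE loss provably learns cluster-preserving representations. COLT 2023.
- A. Radford et al. Learning transferable visual models from natural language supervision. ICML 2021.
- A. Rényi. On measures of dependence. Acta Math. Acad. Sci. Hungar., 1959.
- N. Saunshi et al. A theoretical analysis of contrastive unsupervised representation learning. ICML 2019.
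- N. Saunshi et al. Understanding contrastive learning requires incorporating inductive biases. ICML 2022.
- T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. ICML 2020.
- Y. Wang, Q. Zhang, Y. Wang, J. Yang, Z. Lin. Chaos is a ladder: a new theoretical understanding of contrastive learning via augmentation overlap. ICLR 2022.
- J. Yang et al. Unified contrastive learning in image-text-label space. CVPR 2022.
- L. Ziyin, E. Lubana, M. Ueda, H. Tanaka. What shapes the loss landscape of self-supervised learning? ICLR 2023.

## A Proof of Results in Section 4

**Proof of Theorem 4.1.** Write $\mathbb E_k$ for expectation under $P_k$, and set
$$M_k=\mathbb E_k\langle g-\mathbb E_kg,\,h-\mathbb E_kh\rangle,\qquad V_k=\tfrac12\mathbb E_k\big[\|g-\mathbb E_kg\|^2+\|h-\mathbb E_kh\|^2\big].$$
Condition on the labels, with $z_1=k\neq0$. For $t\in I\setminus\{1\}$, the variable
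$$\log(q_1/q_t)=\big(f(x_1,y_1)-f(x_1,y_t)\big)/\tau$$
has mean $M_k/\tau$. The same holds for $q'$. Anchors with $z_1=0$ contribute nonnegatively to $L$, so
$$L^{\rm sup}-L\le\frac2\tau\sum_{k\in[K]}p_k(1-w_k)M_k,\tag{1}$$
with equality if $\eta=0$.

Applying Definition 3.1 to each coordinate gives $M_k\le\sigma_kV_k$. Hence
$$R_k:=\tfrac12\mathbb E_k\|g-h\|^2\ge V_k-M_k\ge(1-\sigma_k)V_k,$$
and so $M_k\le\sigma_kR_k/(1-\sigma_k)$. Since $\sum_kp_kR_k\le R$, the inequality follows from (1).

For sharpness, assume $\lambda^*>0$ and let $k$ attain the maximum in its definition. Take $\phi,\psi$ with mean $0$, variance $1$ and correlation $\sigma_k$ under $P_k$, and extend them by zero to the other classes. Put $g=(\cos s\phi,\sin s\phi)$ and $h=(\cos s\psi,\sin s\psi)$. As $s\to0$,
$$M_k=s^2\sigma_k+O(s^4),\qquad R=p_ks^2(1-\sigma_k)+O(s^4),$$
and $M_j=0$ for $j\ne k$. Equality in (1) gives $(L^{\rm sup}-L)/R\to\lambda^*$. ∎

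We identify minimizers with a standard duality certificate. Let $Q_f$ be the equal mixture of the law of $(x_1,y_t)$ with $t\sim q$ and the law of $(x_t,y_1)$ with $t\sim q'$. Put
$$\rho=1+\lambda\tau/2,\qquad\nu=\rho P-Q_f .$$
Let $\|\nu\|$ be the supremum of $\nu(\phi(x)\psi(y))$ over $\phi,\psi$ of unit norm in $L^2(P)$.

**Lemma A.1.** If $\nu(f)=\|\nu\|$, then $f$ minimizes $J_\lambda$ over scores of all dimensions. Every score attaining the same value differs from $f$ by a constant.

*Proof.* As a function of the table $f$, the objective $J_\lambda$ is convex with gradient $-(2/\tau)\nu$. Any score $f'=\langle g',h'\rangle$ satisfies
$$\nu(f')\le\|\nu\|\sum_i\|g_i'\|_{L^2}\|h_i'\|_{L^2}\le\|\nu\|.$$
Therefore $J_\lambda(f')\ge J_\lambda(f)$.

If equality holds, each log-sum-exp term is affine along the segment from $f$ to $f'$. This forces $(f'-f)(x_1,y_t)$ and $(f'-f)(x_t,y_1)$ to be constant in $t$, for every batch of positive probability. Since $x_2$ and $y_2$ each range over all inputs, $f'-f$ is constant along rows and along columns. ∎

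**Proof of Theorem 4.3.** Let $P^{=}$ and $P^{\ne}$ be the laws of an independent image and caption, conditioned on equal and on different classes respectively. Then
$$Q_{f^\triangle}=w^\circ P+(1-w^\circ-\kappa)P^{=}+\kappa P^{\ne}.$$
Decompose $\phi=\phi_0+\phi_1+\phi_2$ orthogonally into a constant, a centered function of the class, and a function centered within every class. Decompose $\psi$ in the same way. With $\mu=\rho-1+\kappa K/(K-1)$, we get
$$\nu(\phi\psi)=(\rho-1)\phi_0\psi_0+\mu\,P(\phi_1\psi_1)+(\rho-w^\circ)P(\phi_2\psi_2).$$
Thus $\|\nu\|=\max\{\mu,(\rho-w^\circ)\sigma\}$, while $\nu(f^\triangle)=\mu$. The inequality $(\rho-w^\circ)\sigma\le\mu$ is equivalent to $\lambda\ge\lambda^\circ$. Lemma A.1 proves part 1.

For part 2, take unit-norm $\phi,\psi$, centered within classes, with $P(\phi\psi)=\sigma$. Let $v_1,\dots,v_K$ be the simplex vertices and let $e$ be a unit vector orthogonal to them. For small $s\ge0$ put
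$$g=\sqrt{1-s\phi^2}\,v_{\ell(x)}+\sqrt s\,\phi\, e,\qquad h=\sqrt{1-s\psi^2}\,v_{\ell(y)}+\sqrt s\,\psi\, e .$$
The derivative of the score at $s=0$ is $\dot f=\phi\psi-f^\triangle(\phi^2+\psi^2)/2$. The marginals of $f^\triangle\nu$ are $\mu$ times those of $P$, so
$$\nu(\dot f)=(\rho-w^\circ)\sigma-\mu>0.$$
Hence $f^\triangle$ is not a minimizer. On class-constant encoders, $J_\lambda$ is unchanged if $P$ is replaced by $P^=$. Part 1 applied to $P^=$ shows that $f^\triangle$ is the best such score. So none of them is a minimizer.

Part 3 follows from $w_1-\kappa\le w^\circ\le w_1$ and $\kappa\le Be^{-1/\tau}$. ∎

## B Proof of Results in Section 5

Let $O=\{t:z_t\notin\{0,z_1\}\}$, and define
$$\mathcal K=\mathbb E\Big[\frac{\mathbb 1(z_1\ne0)}N\sum_{t\in I}-\log(Nq_t)\Big],\qquad\mathcal M=\mathbb E[\mathbb 1(z_1\ne0)\,q(O)].$$
By Jensen's inequality, $N^{-1}\sum_{t\in I}-\log(Nq_t)\ge-\log q(I)\ge q(O)$, and likewise for $q'$. Therefore
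$$0\le\mathcal M\le\mathcal K\le L^{\rm sup}-H.\tag{2}$$

**Lemma B.1.** For every score, every $s\ge2$ and every $\gamma\ge0$,
$$\operatorname{Err}_\gamma(f)\le\Gamma\big(4\mathcal K/s+e^{s+\gamma/\tau}\mathcal M\big).$$

*Proof.* Condition throughout on $z_1=k\ne0$, and write $\mathcal K_k,\mathcal M_k$ for the conditional versions of $\mathcal K,\mathcal M$. Put
$$a(y)=e^{f(x_1,y)/\tau},\qquad\theta=e^{-s-\gamma/\tau},\qquad\pi=p_{\min}/(1-\eta-p_k).$$
From the first $B-1$ triples, define $N'=|I\cap[B-1]|$, $O'=O\cap[B-1]$ and
$$A=\frac1{N'}\sum_{t\in[B-1]\setminus O'}a(y_t),\qquad\omega=\frac1{N'+1+\pi|O'|}.$$
For a fresh caption $y$, set
$$u=P_k\big(a(y)\le Ae^{-s}\big),\qquad v=\min\Big\{1,\sum_{j\in[K]\setminus\{k\}}P_j\big(a(y)\ge A\theta\big)\Big\}.$$

An error on image $x_1$ requires either the correct prompt to have $a\le Ae^{-s}$ or a wrong prompt to have $a\ge A\theta$. So the conditional error probability $e(x_1)$ is at most $u+v$. The weight $\omega$ is independent of $x_1$, and $\mathbb E[1/\omega]\le2+2Bp_{\max}$. Hence
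$$\mathbb E\,e(x_1)\le(2+2Bp_{\max})\,\mathbb E[\omega(u+v)].\tag{3}$$

*The term $u$.* Let $\Psi(r)=r-1-\log r\ge0$ and $\tilde q_t=q_t/(1-q(O))$. Since $\tilde q_t\ge q_t$ and $\tilde q(I)\le1$,
$$\frac1N\sum_{t\in I}\Psi(N\tilde q_t)\le\frac1N\sum_{t\in I}-\log(Nq_t).$$
If $z_B=k$ and $a(y_B)\le Ae^{-s}$, then $N=N'+1$ and $N\tilde q_B\le2e^{-s}$. In that case $\Psi(N\tilde q_B)\ge\Psi(2e^{-s})\ge s/4$. Exchangeability of the indices $2,\dots,B$ gives
$$\mathcal K_k\ge(B-1)p_k\,\frac s4\,\mathbb E[\omega u].\tag{4}$$

*The term $v$.* Define $\bar A,\bar v$ like $A,v$, but from the full batch. Condition on $O$ and on the triples outside $O$. The captions in $O$ are then independent, and each has $a(y_t)\ge\bar A\theta$ with probability at least $\pi\bar v$. By independent thinning, mark some of the captions satisfying this inequality, so that each index in $O$ is marked with probability exactly $\pi\bar v$. If $M$ indices are marked, then
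$$q(O)\ge\frac{M\theta}{M\theta+N}\ge\theta\,\frac M{M+N}.$$
On the event $B\in O$ we have $\bar v=v$ and $N=N'$, and the expected number of marks in $O'$ is at most $\pi|O'|$. Exchangeability and Jensen's inequality give
$$\mathcal M_k\ge\theta(B-1)\,\mathbb E\frac{\mathbb 1(B\text{ is marked})}{M+N}\ge\theta(B-1)p_{\min}\,\mathbb E[\omega v].\tag{5}$$
Substitute (4) and (5) into (3), and sum over $k$ with weights $p_k$. ∎

**Lemma B.2.** For separable classes and any $\lambda\ge0$, we have $J_\lambda(f^*)+\epsilon\le H+\Delta$.

*Proof.* Let $r=\min\{1/\tau,\log(B/\eta)\}$. Suppose $z_1=k\ne0$, and let $N_0$ count the corrupted captions in the batch with $\ell(y_t)=k$. Then
$$-\log q_1\le\log(N+N_0+Be^{-r})\le\log N+N_0/N+Be^{-r}.$$
With $\eta_k=\mathbb P(z=0,\ \ell(y)=k)$,
$$\mathbb E[N_0/N\mid z_1=k]=(B-1)\eta_k\,\mathbb E\frac1{1+\operatorname{Bin}(B-2,p_k)}\le\frac{\eta_k}{p_k}.$$
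If $z_1=0$, then $-\log q_1\le\log B+r$. The same bounds hold for $q'$, and $R(f^*)\le\eta\tau r$. Hence
$$J_\lambda(f^*)-H\le2Be^{-r}+2\eta(1+\log B+r)+\lambda\tau\eta r.$$
Now use $Be^{-r}\le\eta+Be^{-1/\tau}$ and $\log(B/\eta)\ge\max\{r,\log B\}\ge\log2$. ∎

**Proof of Theorem 5.1.** By (2) and Theorem 4.1, $\mathcal M\le\mathcal K\le J_\lambda(f)-H$. Apply Lemma B.1 with $s=2$, and note that $2+e^2<10$. Lemma B.2 gives the second claim. ∎

**Proof of Theorem 5.3.** The score $f^\circ$ is realized by $g=e_z\otimes\xi/\sqrt m$ and $h=e_z\otimes\zeta/\sqrt m$. We verify the hypothesis of Lemma A.1. Put $\beta=1/(\tau m)$. The assumptions give
$$b/2\le\beta\le b,\qquad\sigma^2m\ge64\sigma/\tau,\qquad\sigma/\tau\ge1.$$

By symmetry the two halves of $Q_{f^\circ}$ coincide, so we work with $q$. Let $s^t$ be the coordinatewise product of $\xi_1$ and $\zeta_t$. The logits
$$u_t=\beta\,\mathbb 1(z_t=z_1)\sum_is^t_i$$
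are independent. The signs in $s^1$ have mean $\sigma$, and the others are uniform. With $A=\mathbb E[1-q_1]$, we can write
$$\nu=(\rho-1)P+A\big(P^--(1-\kappa)Q^--\kappa U\big).$$
Here $P^-$ is the law of the positive pair reweighted by $1-q_1$, and $Q^-$ is the law of a same-class negative pair reweighted by its $q_t$. The measure $U$ is uniform on cross-class pairs, and $\kappa=\mathbb E[q(O)]/A$.

The measure $\nu$ is invariant under class permutations and under simultaneous sign flips of $\xi$ and $\zeta$. It is diagonalized by the characters $\chi_S(\xi)=\prod_{i\in S}\xi_i$, multiplied by constant or centered functions of $z$. For $S=\emptyset$ the eigenvalues are $\rho-1$ and $\rho-1+A\kappa K/(K-1)$. For $S\neq\emptyset$ the eigenvalue is
$$\nu_{|S|}=(\rho-1)\sigma^{|S|}+A\big(P^-(\chi_S(s))-(1-\kappa)Q^-(\chi_S(s))\big),$$
which depends only on $|S|$. Since $\nu(f^\circ)=\nu_1$, it suffices to show that $\nu_1$ bounds every eigenvalue in absolute value.

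*Step 1: higher-order characters.* Flipping one sign from $-1$ to $+1$ raises the corresponding same-class logit by $2\beta$. For the positive pair, this multiplies $1-q_1$ by a factor in $[e^{-2\beta},1]$. For a negative pair, it multiplies $q_t$ by a factor in $[1,e^{2\beta}]$.

Since $\tanh$ is $1$-Lipschitz, the conditional mean of one sign given the others lies in $[\sigma-\beta,\sigma]$ under $P^-$, and in $[0,\beta]$ under $Q^-$. Hence $|Q^-(\chi_S)|\le\beta$ and $|P^-(\chi_S)|\le\sigma$ for $S\ne\emptyset$. For $|S|\ge2$ and $i\in S$,
$$|P^-(\chi_S)|\le\sigma|P^-(\chi_{S\setminus\{i\}})|+\beta\le\sigma^2+\beta .$$
Because $4\beta\le\sigma(1-\sigma)$, for all $j\ge2$ we obtain
$$|\nu_j|\le(\rho-1)\sigma^2+A(\sigma^2+2\beta)\le(\rho-1)\sigma+A(\sigma-2\beta)\le\nu_1.\tag{6}$$

*Step 2: cross-class negatives carry little weight.* Let $W=\sum_{t\ge3}e^{u_t}$ and $Z=e^{u_1}+W$. Let $u$ be $\beta$ times an independent sum of $m$ uniform signs. Comparing the cross-class and same-class weight at index $2$ gives
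$$\kappa\le K\,\frac{\mathbb E[1/(1+Z)]}{\mathbb E[e^u/(e^u+Z)]}.$$
Put $T=e^{\sigma/(2\tau)}$ and $G=\mathbb E[Z^{-1}\mathbb 1(Z\ge T)]$.

The denominator is at least $\frac G2\,\mathbb E[e^u\mathbb 1(e^u\le T)]$. Tilting by $e^u$ gives the signs mean $\tanh\beta\le\sigma/4$. Hoeffding's inequality then yields
$$\mathbb E[e^u\mathbb 1(e^u\le T)]\ge(1-e^{-\sigma^2m/32})\cosh^m\beta\ge\tfrac12\cosh^m\beta.$$

For the numerator, Hoeffding's inequality bounds each of $\mathbb P(e^{u_1}<T)$ and $\mathbb P(e^{u_1}>T^3)$ by $e^{-\sigma^2m/8}\le e^{-8\sigma/\tau}$. Since $u_1$ and $W$ are independent,
$$\mathbb P(Z<T)\le e^{-8\sigma/\tau}\,\mathbb P(W<T)\le\frac{\mathbb P(W<T)}{4T^3}\le G.$$
The last step restricts $G$ to the event $\{W<T\le e^{u_1}\le T^3\}$. So the numerator is at most $2G$.

Using $\cosh\beta\ge e^{\beta^2/3}$, we conclude that
$$\kappa\le8K/\cosh^m\beta\le8Ke^{-b/(6\tau)}\le b .$$

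*Step 3: functions of the class.* By (6) and Step 2, $\nu_1\ge\rho-1+2A\kappa$ holds whenever
$$(\rho-1)(1-\sigma)\le A(\sigma-4b).\tag{7}$$
For $\lambda=0$ this is immediate. Otherwise $B\ge e^{2\sigma/\tau}$. Each negative logit is nonnegative with probability at least $1/2$, so
$$1-A\le\mathbb P(e^{u_1}>T^3)+\mathbb E\frac{T^3}{1+\operatorname{Bin}(B-1,1/2)}\le e^{-8\sigma/\tau}+\frac{2T^3}B\le3e^{-\sigma/(2\tau)}\le b .$$
Then $A(\sigma-4b)\ge\sigma-5b\ge(1-\varepsilon)\sigma\ge(\rho-1)(1-\sigma)$, which is (7).

Lemma A.1 now identifies all minimizers. Under $f^\circ$ every wrong prompt has score $0$. The score of the correct prompt is symmetric, and it is nonzero because $m$ is odd. ∎

## C Proof of Results in Section 6

**Proof of Theorem 6.1.** Since $\Gamma\ge2$, the assumption on $\delta$ gives $\tau\le1/2$. We bound $\mathcal K$ and $\mathcal M$ for $\hat f$ separately.

By (2), Theorem 4.1 and Lemma B.2,
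$$\mathcal K\le L+\lambda^*R\le\frac{\lambda^*}\lambda J_\lambda(\hat f)\le\frac{\lambda^*}\lambda(H+\Delta).$$
Since $H\le2\log(1+Bp_{\max})$ and $\Gamma\Delta\le1$, this gives
$$\Gamma\mathcal K\le C\,\frac{\lambda^*}\lambda\,\frac{p_{\max}}{p_{\min}}\log(2+Bp_{\max}).\tag{8}$$

To bound $\mathcal M$, compare $\hat f$ with
$$f'=(1-\tau)\hat f+\tau\mathbb 1(\ell(x)=\ell(y)),$$
which is a score in $K$ more dimensions. Let $a_t=\exp(-\mathbb 1(\ell(y_t)\ne\ell(x_1)))$, and let $q$ be the softmax of $\hat f$. By Hölder's inequality, the image-to-text loss of $f'$ on a batch satisfies
$$-(1-\tau)\log q_1+\log\sum_tq_t^{1-\tau}\frac{a_t}{a_1}\le-\log q_1+\tau\log B+(1-\tau)\log\sum_tq_ta_t-\log a_1 .$$

If $z_1\ne0$, then $a_1=1$ and $\sum_tq_ta_t\le1-(1-e^{-1})q(O)$. So the loss changes by at most $\tau\log B-q(O)/4$. If $z_1=0$, it changes by at most $\tau\log B+1$. The text-to-image loss is handled in the same way, and $R(f')\le R(\hat f)+\tau\eta$. Near-optimality of $\hat f$ therefore gives
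$$\mathcal M/4\le\epsilon+2\tau\log B+(2+\lambda\tau)\eta,$$
so $\Gamma\mathcal M\le8\delta$.

Lemma B.1 with $s=\frac12\log(1/\delta)$ yields
$$\operatorname{Err}(\hat f)\le\frac{8\Gamma\mathcal K}{\log(1/\delta)}+8\sqrt\delta .$$
Conclude with (8) and $\sqrt\delta\le1/\log(1/\delta)$. ∎

**Proof of Theorem 6.2.** We first choose a bad score, and then build data for which it is optimal.

*The score.* Let $\mathcal X=\mathcal Y=\Omega=\{1,2\}\times\mathbb Z_n^m$, so that $|\Omega|=B$. Set
$$\Lambda=\frac1{1-\cos(2\pi/n)}\in\Big[\frac{n^2}{20},\frac{n^2}8\Big],\qquad\tau=e^{-m\Lambda},\qquad\lambda=2/\tau,$$
so that $\rho=2$. Let $f=1-\tau D$, where
$$D\big((k,i),(k',j)\big)=\Lambda\sum_{l=1}^m\Big(1-\mathbb 1(k=k')\cos\frac{2\pi(i_l-j_l)}n\Big).$$
Since $\tau m\Lambda\le1$, this is a score with $g=h$ in dimension $4m+1$. It errs when the sum of cosines for the correct prompt is nonpositive. As $n$ is even, that sum is symmetric, so this has probability at least $1/2$.

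*The data.* Define a Markov kernel $\mathsf T$ on $\Omega^2$ as follows. From $(x,y)$, with probability $1/2$, set $y_1=y$, draw $y_2,\dots,y_B$ uniformly, and move to $(x,y_t)$ with probability proportional to $e^{-D(x,y_t)}$. Otherwise do the same in the first coordinate. Let $\iota$ be uniform on the diagonal of $\Omega^2$, and put
$$P=\sum_{j\ge0}2^{-j-1}\iota\mathsf T^j .$$
A pair has label $k$ if both entries lie in class $k$, and label $0$ otherwise.

The construction is invariant under translations, negation and swapping the classes. So $P$ has uniform marginals and $p_1=p_2$. It follows that $Q_f=P\mathsf T$ and $\nu=2P-P\mathsf T=\iota$. Since $\iota(f)=1=\|\iota\|$, Lemma A.1 shows that every minimizer is $f$ plus a constant. Its error is at least $(1-\eta)/2$.

*The noise rate.* For $y'\ne y$,
$$\mathsf T\big((x,y),(x,y')\big)=\frac{B-1}{2B}\,\mathbb E\frac{e^{-D(x,y')}}{e^{-D(x,y)}+e^{-D(x,y')}+W},\qquad W=\sum_{t\ge3}e^{-D(x,y_t)}.\tag{9}$$
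The analogous formula holds in the first coordinate, so $\mathsf T$ is reversible with respect to $e^{-D}$. Since $\iota\le e^{-D}/B$ entrywise, the same bound holds for $P$. Hence $\eta\le Be^{-m\Lambda}$.

For large $n$ we have $\log B\le m\Lambda/8$ and $\Gamma\le5$. Substituting into the definition of $\delta$ gives $\delta\le e^{-m\Lambda/2}\le e^{-mn^2/40}$.

*The correlation.* Under $P_k$, the difference between image and caption has a symmetric law $\mu$ on $\mathbb Z_n^m$ with $\mu(0)\ge1/2$. Its Fourier coefficients are therefore nonnegative, and $\sigma_k$ is the largest nontrivial one.

Let $\mu_0(j)=Z^{-1}e^{-\Lambda(1-\cos(2\pi j/n))}$ be a probability measure on $\mathbb Z_n$. For $|j|\le n/2$ the exponent is at most $-4j^2/\pi^2$, so $1\le Z\le4$. Thus $\mu_0(0)\ge1/4$ and $\mu_0(1)=\mu_0(-1)\ge1/(4e)$. Every nontrivial Fourier coefficient of $\mu_0$ then lies in $[-1/2,\ 1-1/(2e\Lambda)]$.

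In (9) we have $\mathbb EW\le Z^m+1$. Keeping the term $\iota\mathsf T/4$ of $P$ and applying Jensen's inequality gives, for $s\ne0$,
$$\mu(s)\ge\frac14\cdot\frac{B-1}B\cdot\frac{Z^m\mu_0^{\otimes m}(s)}{Z^m+3}\ge\frac{\mu_0^{\otimes m}(s)}{32}.$$
For every nontrivial character $\chi$, it follows that
$$1-\hat\mu(\chi)=\sum_s\mu(s)\big(1-\operatorname{Re}\chi(s)\big)\ge\frac1{64e\Lambda}.$$
Therefore $\lambda^*\le\lambda/(1-\sigma_k)\le64e\Lambda\lambda\le22n^2\lambda$. ∎
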